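# How Large Is the Running Max? Exact Tail Exponents for Off-Policy TDC(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent stability theory for two-timescale stochastic approximation bounds the fast iterate by a random constant $K$ times the running max of the slow iterate, and then shows that this running max is almost surely finite. This work asks how large these two random quantities are for TDC(λ), the main application of that theory, when the off-policy eligibility trace is unbounded. We show that $K$ has a finite mean, whereas the running max has no moment of any positive order: it exceeds $R$ with probability $\exp(-(2+o(1))\sqrt{J\log R})$. The constant $J$ is explicit and does not depend on the features, the rewards or the step sizes. We also find the exact joint exponent, in $n$ and $R$, of the probability that the error ever exceeds $R$ after time $n$. The results hold for every nondegenerate finite MDP with step sizes in the stable range, and no projection is used.

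## 1 Introduction

Two-timescale stochastic approximation (SA) updates two coupled vectors with step sizes of different orders. A standard example in reinforcement learning (RL) is TDC(λ), temporal difference learning with gradient correction and eligibility traces (Sutton et al., 2009; Yu, 2017). Its slow iterate $\theta_t$ parametrizes a value function, and its fast iterate $\nu_t$ estimates a correction term. In off-policy learning the trace contains products of importance sampling ratios and is typically unbounded (Yu, 2012). The noise is then Markovian, multiplicative and unbounded.

Mahadevan et al. (2026) develop a stability theory for such noise. Their Lemma 3.1 and Theorem 3.2 give conditions under which

$$K\doteq\sup_n\frac{\|\nu_n\|}{1+\max_{t\le n}\|\theta_t\|}\qquad\text{and}\qquad \sup_t\|\theta_t\|$$

are almost surely finite. Both depend on the sample path, and the theory says nothing about their distributions. A guarantee at a prescribed confidence level requires exactly this information. The available concentration bounds do not provide it (Table 1).

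**Table 1.** Results on the size of SA iterates.

| Work | Setting | Conclusion |
|---|---|---|
| Borkar et al. (2025) | One timescale, example driven by a queue | Convergence with a diverging second moment |
| Agrawal et al. (2026) | One timescale, bounded multiplicative noise | Maximal bounds and worst-case examples |
| Singh et al. (2026) | Two timescales, projected | Concentration bounds |
| Mahadevan et al. (2026) | Two timescales, unprojected, unbounded noise | Almost sure stability and convergence |
| **This work** | Unprojected TDC(λ), unbounded trace | Matching upper and lower tail exponents for each instance |

Let the fast and slow step sizes be $\alpha_t\asymp t^{-a}$ and $\beta_t\asymp t^{-b}$. We define two numbers, $\kappa>1$ and $J>0$, from the transition kernel, the two policies and $\lambda\gamma$. We make three contributions.

1. We determine the tail of the running max, including the constant in the exponent (Theorem 3.1).
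2. For $b<1$ and $(a+b)\kappa>2$, we prove the joint law (Theorem 3.2)
$$-\log \mathbb P\Big(\sup_{t\ge n}\|\theta_t-\theta^*\|>R\Big)\sim\Big(\frac{a+b}{2}\kappa-1\Big)\log n+2\sqrt{J\log^+R}.$$
3. For $a\kappa>1$, we show that $K$ has all moments of order below $\kappa$, although every moment of the $n$-th iterate grows like $e^{\Theta(n^2)}$ (Theorems 3.3 and 3.4).

### 1.1 Technical Innovation

The trace $e_t$ multiplies both the effect of $\theta$ on $\nu$ and the effect of $\nu$ on $\theta$. This loop has gain $\sqrt{\alpha_t\beta_t}\,\|e_t\|$ per step. While the gain is large, an invariant cone forces the iterates to be multiplied by it at every step, with no cancellation. The logarithm of the running max therefore behaves like an *area* under an excursion of $\log\|e_t\|$. Such areas have tails of the form $e^{-\mathrm{const}\sqrt L}$ in queueing theory (Duffy and Meyn, 2014).

The harder direction is to rule out cheaper ways to grow. For this we use a pathwise Lyapunov inequality. It charges a moderate burst of the trace only the square of its total gain, even when the burst throws the fast iterate far from equilibrium.

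## 2 Background

Consider an MDP with finitely many states, actions and reward values. Let $\mu>0$ be the behavior policy, $\pi$ the target policy, $\phi(s)\in\mathbb R^d$ the features, and $\lambda,\gamma\in(0,1)$.

A *transition* $x=(s,u,r,s')$ lists a state, an action, a reward and a next state, and has probability $P(x)>0$ under $\mu$ given $s$. Set

$$\rho(x)\doteq\frac{\pi(u|s)}{\mu(u|s)},\qquad w(x)\doteq\lambda\gamma\rho(x),\qquad \Delta(x)\doteq\gamma\phi(s')-\phi(s).$$

We call $x$ *live* if $w(x)>0$. Let $X_t$ be the transition from $S_t$ to $S_{t+1}$. Write $r_t,\rho_t,w_t,\Delta_t$ for its attributes, $\phi_t=\phi(S_t)$, and $\mathcal F_t=\sigma(X_0,\dots,X_{t-1})$. From deterministic $S_0,\nu_0,\theta_0$ and $e_0=\phi_0$, TDC(λ) computes

$$\begin{aligned}
e_{t+1}&=w_te_t+\phi_{t+1},\qquad \delta_t=r_t+\Delta_t^\top\theta_t,\\
\nu_{t+1}&=\nu_t+\alpha_t(\rho_t\delta_te_t-\phi_t\phi_t^\top\nu_t),\\
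\theta_{t+1}&=\theta_t+\beta_t(\rho_t\delta_te_t-(1-\lambda)\gamma\rho_t\phi_{t+1}e_t^\top\nu_t).
\end{aligned}$$

Define $\mathsf A_t=\rho_te_t\Delta_t^\top$, $\mathsf C_t=\phi_t\phi_t^\top$ and $\mathsf D_t=(1-\lambda)\gamma\rho_te_t\phi_{t+1}^\top$. Their stationary means $\mathsf A,\mathsf C,\mathsf D$ exist because a product of $j$ consecutive weights $w_t$ has mean $(\lambda\gamma)^j$. The trace recursion gives $\mathsf D=\mathsf A+\mathsf C$.

The TD fixed point $\theta^*$ is the vector for which $\mathsf d_t\doteq\rho_t(r_t+\Delta_t^\top\theta^*)e_t$ has stationary mean zero. With $y_t\doteq\theta_t-\theta^*$,

$$\nu_{t+1}=\nu_t+\alpha_t(\mathsf A_ty_t-\mathsf C_t\nu_t+\mathsf d_t),\qquad y_{t+1}=y_t+\beta_t(\mathsf A_ty_t-\mathsf D_t^\top\nu_t+\mathsf d_t).\tag{1}$$

The letter $C$ denotes a finite deterministic constant that may change from line to line.

## 3 Main Results

This section states the assumptions and results. Section 4 gives two estimates on the trace, which are proved in Appendix B. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 gives consequences for RL.

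### 3.1 Assumptions

**Assumption 1.** The state chain under $\pi$ is irreducible, and $\mathsf A$ and $\mathsf C$ are invertible.

**Assumption 2.** The step sizes are $\alpha_t=B_1(t+B_2)^{-a}$ and $\beta_t=B_3(t+B_4)^{-b}$, with all $B_i>0$ and $1/2<a<b\le1$.

We write

$$c\doteq\frac{a+b}{2},\qquad h_t\doteq\sqrt{\alpha_t\beta_t}\asymp(1+t)^{-c},\qquad \eta_t\doteq\beta_t/\alpha_t .$$

**Assumption 3** (Unbounded trace). Some cycle of transitions has $\prod w>1$, and $\mathbb P(\sup_t\|e_t\|=\infty)>0$.

The second part follows from the first if some linear combination of the features is positive in every state. This covers tabular features and features with a bias term.

**Assumption 4** (Nondegeneracy).

- (i) Two live transitions $x^+,x^-$ have the same $s$, $s'$ and $\rho$, but different rewards.
- (ii) $\Delta(x)^\top\phi(s)\ne0$ for every live transition $x$ out of $s$.

Part (i) holds as soon as the reward on one target transition is random. Part (ii) holds for generic features, and whenever all feature vectors have the same norm. Assumption 4 is used only for lower bounds. Some such condition is needed, since the iterates never move when the rewards and the initial values are zero.

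### 3.2 Results

For $\sigma\in\mathbb R$, let $\Lambda(\sigma)$ be the logarithm of the spectral radius of the irreducible matrix

$$P_\sigma(s,s')\doteq\sum_{x\text{ live, from }s\text{ to }s'}P(x)\,w(x)^\sigma .$$

By Perron–Frobenius theory, $\Lambda$ is analytic and convex. We have $\Lambda(0)\le0$ and $\Lambda(1)=\log\lambda\gamma<0$, and the cycle in Assumption 3 gives $\Lambda(\sigma)\to\infty$. So $\Lambda$ has a unique positive zero $\kappa$, with $\kappa>1$ and $\Lambda'(\kappa)>0$. Define

$$J\doteq-\int_0^\kappa\Lambda(\sigma)\,d\sigma>0 .$$

Assumptions 1–4 are in force in all four theorems.

**Theorem 3.1 (Tail of the Running Max).** *If $c\kappa>1$, then $\theta_t\to\theta^*$ almost surely, and*

$$\lim_{R\to\infty}\frac{\log\mathbb P(\sup_t\|\theta_t\|>R)}{\sqrt{\log R}}=-2\sqrt J.\tag{2}$$

*In particular, $\mathbb E\sup_t\|\theta_t\|^p=\infty$ for every $p>0$. If $c\kappa<1$, then $\sup_t\|\theta_t\|=\infty$ almost surely.*

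**Theorem 3.2 (Deviations after Time $n$).** *Let $c\kappa>1$, $b<1$ and $R_0>0$. As $n+R\to\infty$ with $n\ge1$ and $R\ge R_0$,*

$$\frac{-\log\mathbb P(\sup_{t\ge n}\|\theta_t-\theta^*\|>R)}{(c\kappa-1)\log n+2\sqrt{J\log^+R}}\longrightarrow1 .$$

**Theorem 3.3 (The Running-Max Constant).** *If $a\kappa>1$, then $\mathbb EK^p<\infty$ for all $0<p<\kappa$. In this case $\nu_t\to0$ almost surely, and (2) also holds with $\nu_t$ in place of $\theta_t$. If $a\kappa<1$, then $\sup_t\|\nu_t\|=\infty$ almost surely.*

In particular, when $a\kappa<1<c\kappa$, the slow iterate converges although $K=\infty$.

**Theorem 3.4 (Moments at a Fixed Time).** *Let $g_*>0$ be the largest average of $\log w$ over a cycle of live transitions. For every $p>0$,*

$$\lim_{n\to\infty}n^{-2}\log\mathbb E\|(\nu_n,\theta_n)\|^p=p\,g_*/2 .$$

## 4 Excursions of the Trace

Fix $p\in(1,\kappa)$ and $\chi>0$ with $\Lambda(p)+\chi p<0$. Put

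$$J_1\doteq-\int_0^p(\Lambda(\sigma)+\chi\sigma)\,d\sigma .$$

The integrand is nonpositive by convexity. Letting $p\uparrow\kappa$ forces $\chi\to0$, and so $J_1\to J$.

Define the envelope $Z_0=1$, $Z_{t+1}=\max\{1,e^\chi w_tZ_t\}$. Then

$$e_t=\sum_{j=0}^t\Big(\prod_{i=t-j}^{t-1}w_i\Big)\phi_{t-j},\qquad \prod_{i=t-j}^{t-1}w_i\le e^{-\chi j}Z_t,\qquad\|e_t\|\le CZ_t.\tag{3}$$

The times with $Z_t=1$ cut the timeline into *excursions*. Given the past, the law of an excursion depends only on its initial state. For an excursion occupying $[0,\tau)$, define its mass and its area by

$$M\doteq\sum_{t<\tau}Z_t,\qquad \mathcal A(h)\doteq\sum_{t<\tau}\log(1+hZ_t)\le hM .$$

**Lemma 4.1 (Large Areas Are Rare).** *From every initial state, $\mathbb P(\tau>j)\le Ce^{-j/C}$ and $\mathbb EM^p\le C$. For $\epsilon\in(0,1)$, $L\ge1$ and $h>0$ in a bounded range,*

$$\mathbb P(\mathcal A(h)>L)\le C_\epsilon\big(h^pe^{-2\sqrt{J_1L}}\big)^{1-\epsilon}.$$

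**Lemma 4.2 (Large Areas Occur).** *Let $\epsilon>0$, $H,L\ge0$ and $D=H+\sqrt L$. Given any history up to time $t$, there are times $t\le t'<t''\le t+C_\epsilon(1+D)$ and a set of continuations $(X_t,\dots,X_{t''})$ with the following properties.*

1. *Its conditional probability is at least $C_\epsilon^{-1}\exp(-\kappa H-2\sqrt{JL}-\epsilon D)$.*
2. *On it, $X_{t'}\in\{x^+,x^-\}$. The set is invariant under exchanging these two transitions at time $t'$.*
3. *On it, $X_i$ is live and $\|e_i\|\ge e^H$ for $t'\le i\le t''$, and $\sum_{t'\le i<t''}(\log\|e_i\|-H)\ge L$.*

## 5 Bounding the Iterates from Above

In this section $c\kappa>1$, and $p$ is chosen with $cp>1$. Put $\hat p=\min\{p,2\}$. Since $c>1/2$, we also have $c\hat p>1$. We use the standard facts (F1)–(F3) listed in Appendix A.

### 5.1 Setting up the Timeline

Fix a tolerance $\omega\in(0,1)$, and let $B=2\max_s\mathbb E_sM$. Small numbers $T,\zeta>0$, and then a large time $t_*$, are chosen in Lemma 5.1. Define

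$$t_0=0,\qquad N_k=\lceil T/\alpha_{t_k}\rceil,\qquad t_{k+1}=\min\{t\ge t_k+N_k:Z_t=1\}.$$

The *block* $I_k=[t_k,t_{k+1})$ consists of at most $N_k$ excursions. Its normalized mass is

$$G_k\doteq N_k^{-1}\sum_{t\in I_k}Z_t\ \ge\ |I_k|/N_k\ \ge\ 1 .$$

The intervals $[t_k,t_k+N_k)$ are disjoint and $N_k\le C(1+t_k)$. So on every sample path,

$$\sum_{k:\,t_k\ge n}N_k(1+t_k)^{-u}\le C_u(1+n)^{1-u}\qquad(u>1).\tag{4}$$

Call $I_k$ *regular* if both of the following hold:

- The averages of $\mathsf A_t,\mathsf D_t,\mathsf d_t$ over $I_k$ are within $\zeta G_k$ of $\mathsf A,\mathsf D,0$.
- The averages of $\mathsf C_t$ over $I_k$ and over $[t_k,t_k+N_k)$ are within $\zeta$ of $\mathsf C$.

A regular block with $t_k\ge t_*$ is *good* if $G_k\le B$, and *mild* if $B<G_k\le\eta_{t_k}^{-1/2}$. Every other block is *wild*. For a sufficiently large constant $C_0$, define the cost

$$\xi_k\doteq\begin{cases}0&\text{if $I_k$ is good},\\ C_0\,\eta_{t_k}G_k^2&\text{if $I_k$ is mild},\\ C_0+\sum_{t\in I_k}\log(1+C_0h_{t_k}Z_t)&\text{if $I_k$ is wild}.\end{cases}$$

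### 5.2 A Pathwise Lyapunov Inequality

Let $v_t=\nu_t-\mathsf C^{-1}\mathsf Ay_t$ and $\mathsf Q=\mathsf A^\top\mathsf C^{-1}\mathsf A$. Since $\mathsf D=\mathsf A+\mathsf C$, the two mean fields in (1) are $-\mathsf Cv$ and $-\mathsf Qy-\mathsf D^\top v$. Let $c_0>0$ be a lower bound on the eigenvalues of $\mathsf C$ and $\mathsf Q$, and set

$$\Gamma=1+\|\mathsf D\|^2/c_0^2,\qquad V_t=\|y_t\|^2+\Gamma\eta_t\|v_t\|^2,\qquad U_k=\tfrac12\log(1+V_{t_k}).$$

**Lemma 5.1.** *The constants $T,\zeta,t_*,C_0$ and some $c_1>0$ can be chosen so that, for every $k$ and $t\in I_k$,*

$$U_{k+1}\le\max\{U_k-c_1\eta_{t_k},\ \omega\}+\xi_k,\tag{5}$$

$$\tfrac12\log(1+\|y_t\|^2)\le U_k+\xi_k+C\sqrt{\xi_k}+C\sqrt{\eta_{t_k}}.\tag{6}$$

*Proof.* Unsubscripted symbols refer to time $t_k$, and $y',v',V'$ refer to time $t_{k+1}$. We take $t_*$ so large that, for $t\ge t_*$, the ratio $\eta_t$ is decreasing, $\eta_t\le\min\{\Gamma^{-1},B^{-2}\}$, $\alpha_t\le T$ and $\|I-\alpha_t\mathsf C_t\|\le1$. The notation $o(1)$ refers to $t_*\to\infty$.

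*Wild blocks.* Let $W_t=1+\|y_t\|+\sqrt{\eta_t}\|\nu_t\|$. This is comparable to $\sqrt{1+V_t}$. Since $\beta_t=h_t\sqrt{\eta_t}$ and $h_t=\alpha_t\sqrt{\eta_t}$, equations (1) and (3) give

$$W_{t+1}\le(1+Ch_tZ_t)W_t,\qquad\|y_{t+1}-y_t\|\le Ch_tZ_tW_t\qquad(t\ge t_*).\tag{7}$$

The steps before $t_*$ increase $W_t$ by at most a constant factor. This proves (5) and (6) for wild blocks.

In a good or mild block, $\sum_{t\in I_k}h_tZ_t\le2T\sqrt\eta\,G_k\le2$. So (7) gives $W_t\le CW$ and $\|y_t-y\|\le C\sqrt\eta\,G_kW$ on $[t_k,t_{k+1}]$. This proves (6) in the remaining cases.

*Good blocks.* In this part $C$ does not depend on $T,\zeta,t_*$. Put $T'=\alpha|I_k|\in[T,2BT]$ and $\varrho=1+\|y\|+\|v\|$. By the discrete Gronwall inequality, both iterates stay within $CT\varrho$ of their initial values during the block. The step sizes vary by a factor $1+o(1)$, because $|I_k|\le BN_k=o(t_k)$. Summing (1) and using regularity gives

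$$y'=y+\eta T'(-\mathsf Qy-\mathsf D^\top v+E_1),\qquad v'=v+T'(-\mathsf Cv+E_2),\tag{8}$$

where $\|E_i\|\le C(T+\zeta+o(1))\varrho$. We have $2\|\mathsf D\|\|y\|\|v\|\le c_0\|y\|^2+\|\mathsf D\|^2\|v\|^2/c_0$. By the choice of $\Gamma$,

$$V'\le V+\eta T'\Big[-c_0(\|y\|^2+\|v\|^2)+C(T+\zeta+o(1))\varrho^2\Big].$$

Choose $T\le\omega$ and $\zeta$ small, and then $t_*$ large, so that $\|E_2\|\le c_0\omega\varrho/4$ and the last term in the bracket is at most $c_0\omega(1+\|y\|^2+\|v\|^2)/4$. Since $V\le\|y\|^2+\|v\|^2$,

$$V'\le V-\tfrac{c_0}4\eta T'(3V-\omega).$$

If $V\ge\omega/2$, this gives $U_{k+1}\le U_k-c_1\eta$ with $c_1=c_0T\omega/24$. If $V<\omega/2$, it gives $V'\le\omega$ once $t_*$ is large. Both cases yield (5).

*Mild blocks.* In a regular block with $t_k\ge t_*$, the product of the first $N_k$ matrices $I-\alpha_t\mathsf C_t$ equals $I-\alpha N_k(\mathsf C+O(T+\zeta)+o(1))$. The remaining factors are nonexpansive. So the choice of $T,\zeta,t_*$ can also ensure that

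$$\Big\|\prod_{t\in I_k}(I-\alpha_t\mathsf C_t)\Big\|\le1-c_0T/2.\tag{9}$$

We already know that $1+\|y_t\|\le CW$ on the block. Unrolling the fast recursion therefore gives

$$\|\nu_t\|\le\|v\|+CG_kW,\qquad\|v'\|\le(1-c_0T/2)\|v\|+CG_kW .$$

The slow recursion then gives $\|y'-y\|\le C\eta G_k(\|v\|+G_kW)$. Since $\|y\|+\|y'\|\le CW$,

$$V'-V\le\eta\Big[-\tfrac{\Gamma c_0T}{2}\|v\|^2+CG_kW\|v\|+CG_k^2W^2\Big]\le C\eta G_k^2W^2 .$$

The last step maximizes over $\|v\|$. As $W^2\le C(1+V)$, we get $U_{k+1}\le U_k+C\eta G_k^2$. Since $G_k\ge1$, this implies (5) for large $C_0$. ∎

### 5.3 The Total Cost

**Lemma 5.2.** *Conditionally on $\mathcal F_{t_k}$,*

$$\mathbb P(I_k\text{ not regular})\le Ce^{-N_k/C},\tag{10}$$

$$\mathbb E[G_k^p;\ I_k\text{ not good}]\le CN_k^{1-\hat p},\tag{11}$$

$$\mathbb E[\xi_k;\ I_k\text{ mild}]+\mathbb P(I_k\text{ wild})\le CN_kh_{t_k}^{\hat p}.\tag{12}$$

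*Proof.* Lemma 4.1 gives $\mathbb EG_k^p\le C$. So bounded values of $t_k$ are handled by enlarging $C$.

Truncate the series in (3) at a fixed depth $\ell$, as in Yu (2017). For large $\ell$, this changes $\mathsf A_t,\mathsf D_t,\mathsf d_t$ by at most $\zeta Z_t/3$, and their stationary means by at most $\zeta/3$. The truncated quantities and $\mathsf C_t$ are functions of the finite irreducible chain $(X_{t-\ell},\dots,X_t)$. Apply (F3) and sum over all lengths $j\ge N_k$ to obtain (10).

Let $M_1,\dots,M_{N_k}$ be the masses of the first $N_k$ excursions from $t_k$. Their sum is at least $N_kG_k$, and each has conditional mean at most $B/2$. On $\{G_k>B\}$, the associated centered martingale is therefore at least $N_kG_k/2$. By (F2),

$$\mathbb E[G_k^p;\ G_k>B]\le CN_k^{\max\{1,p/2\}-p}\le CN_k^{1-\hat p}.$$

Together with (10), this proves (11).

Finally, $\min\{1,\eta_{t_k}G_k^2\}\le\eta_{t_k}^{\hat p/2}G_k^p$ and $\sqrt{\eta_{t_k}}/N_k\le h_{t_k}/T$. So (12) follows from (10) and (11). ∎

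Write $\Xi_n\doteq\sum_{k:\,t_k\ge n}\xi_k$ for the total cost after time $n$.

**Lemma 5.3.** *For $\epsilon\in(0,1)$ and $L_0>0$, there is $C$ such that, for all $n\ge0$ and $L\ge L_0$,*

$$\mathbb P(\Xi_n>L)\le C\big((1+n)^{1-cp}e^{-2\sqrt{J_1L}}\big)^{1-\epsilon}.$$

*Proof.* Let $u>0$ be small. For an excursion in $I_k$, write $\mathcal A=\mathcal A(C_0h_{t_k})$. Define $\xi'_k=C_0+\sum\min\{\mathcal A,1\}$ on wild blocks, where the sum is over the excursions of the block. Define $\xi_k'=\xi_k$ on the other blocks. Then $\Xi_n\le\Xi_n'+\Xi_n''$, where

$$\Xi_n'=\sum_{t_k\ge n}\xi_k',\qquad \Xi''_n=\sum_{t_k\ge n}\ \sum_{\text{excursions in }I_k}\mathcal A\,\mathbf 1\{\mathcal A>1\}.$$

*Large areas.* Let $F(L)=\exp(2(1-2u)\sqrt{J_1L})$, so that $F(L+L')\le F(L)F(L')$. By Lemma 4.1, each excursion satisfies $\mathbb E[F(\mathcal A)-1;\mathcal A>1]\le Ch_{t_k}^{p(1-u)}$ given its past. By (F1) and (4),

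$$\mathbb EF(\Xi_n'')-1\le C(1+n)^{1-cp(1-u)}.$$

Markov's inequality gives

$$\mathbb P(\Xi_n''>(1-u)L)\le C(1+n)^{1-cp(1-u)}/F((1-u)L).\tag{13}$$

*The remainder has an exponential tail.* A block has at most $N_k$ excursions, each with $\mathbb E\mathcal A\le Ch_{t_k}$, and $N_kh_{t_k}\le C$. By (F1), every conditional exponential moment of $\xi'_k$ is bounded uniformly in $k$. Hölder's inequality and (12) give

$$\mathbb E[e^{\xi_k'}-1\mid\mathcal F_{t_k}]\le CN_kh_{t_k}^{\hat p(1-u)}.$$

By (F1) and (4), $\mathbb Ee^{\Xi_0'}\le C$. Hence $\mathbb P(\Xi_n'>uL)\le Ce^{-uL}$.

*The remainder is small at late times.* Assume $c-2u>a$. Each mass in $I_k$ exceeds $t_k^{c-2u}$ with conditional probability at most $Ct_k^{-(c-2u)p}$. Since $N_k\le Ct_k^{c-2u}$, (F1) also gives

$$\mathbb E\exp\Big(\sum_{j\le N_k}\min\{M_j/t_k^{c-2u},1\}\Big)\le C .$$

Therefore

$$\mathbb P(N_kG_k>t_k^{c-u}\mid\mathcal F_{t_k})\le CN_kt_k^{-(c-2u)p}+Ce^{-t_k^u}.$$

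Combine this with (4) and (10). Outside an event of probability $Cn^{1-(c-2u)p}$, every block with $t_k\ge n$ is regular and has $\sqrt{\eta_{t_k}}G_k\le Cn^{-u}$. For large $n$, none of these blocks is then wild, and each has $\xi_k\le n^{-u}$.

Let $\tilde\xi_k=\xi_k\mathbf 1\{I_k\text{ mild},\ \xi_k\le n^{-u}\}$. By (12), (4) and (F1),

$$\mathbb E\exp\Big(n^u\sum_{t_k\ge n}\tilde\xi_k\Big)\le\exp\big(Cn^un^{1-c\hat p}\big).$$

Since $c\hat p>1$, the sum exceeds $uL_0$ with probability at most $Ce^{-n^u/C}$. Thus $\mathbb P(\Xi_n'>uL)\le C(1+n)^{1-(c-2u)p}$.

Take the geometric mean of the two bounds on $\Xi_n'$, with weights $1-u$ and $u$:

$$\mathbb P(\Xi_n'>uL)\le C(1+n)^{(1-u)(1-(c-2u)p)}e^{-u^2L}.$$

Add (13), and take $u$ small in terms of $\epsilon$. ∎

### 5.4 Completing the Upper Bounds

Iterating (5) gives, for $j\le k$,

$$U_k\le\max\Big\{\omega,\ U_j-c_1\sum_{j\le i<k}\eta_{t_i}\Big\}+\sum_{j\le i<k}\xi_i.\tag{14}$$

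**Theorem 3.1.** By (6) and (14), $\log\sup_t\|y_t\|\le C+\Xi_0+C\sqrt{\Xi_0}$. Lemma 5.3 gives

$$\mathbb P(\sup_t\|y_t\|>R)\le Ce^{-2(1-\epsilon)\sqrt{J_1\log^+R}}.\tag{15}$$

Letting $\epsilon\downarrow0$ and $p\uparrow\kappa$ proves the upper bound in (2).

By Lemma 4.1 and Borel–Cantelli, $|I_k|\le2N_k$ for all large $k$. For such $k$ we have $\sum_{t\in I_k}\beta_t\le C\eta_{t_k}$, so $\sum_k\eta_{t_k}=\infty$. Also $\Xi_0<\infty$ almost surely. Now (14) and (6) give $\limsup_t\frac12\log(1+\|y_t\|^2)\le\omega$. Since $\omega$ is arbitrary, $\theta_t\to\theta^*$.

**Theorem 3.2.** Put $L=\log^+R$, and choose $\omega$ with $3\omega\le\frac12\log(1+R_0^2)$. Bounded $n$ is covered by (15), so let $n$ be large.

Let $\mathcal E_n$ be the event that $\Xi_0\le n^{(1-b)/2}$ and that all excursions starting before $2n$ have length at most $n^a$. Since $b<1$, Lemmas 4.1 and 5.3 show that $\mathbb P(\mathcal E_n^c)$ decays faster than every power of $n$.

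On $\mathcal E_n$, the interval $[n/2,n)$ contains at least $n^{1-a}/C$ blocks. Their values $\eta_{t_k}$ sum to at least $n^{1-b}/C$. All $U_j$ are at most $C+n^{(1-b)/2}$. Apply (14) from the first of these blocks, and then (6):

$$\sup_{t\ge n}\tfrac12\log(1+\|y_t\|^2)\le2\omega+\Xi_{n/2}+C\sqrt{\Xi_{n/2}}\qquad\text{on }\mathcal E_n .$$

So on $\mathcal E_n$, the event $\{\sup_{t\ge n}\|y_t\|>R\}$ forces $\sqrt{\Xi_{n/2}}>\max\{1/C,\sqrt L-C\}$. Lemma 5.3 bounds the probability of this. The part of the event outside $\mathcal E_n$ has probability at most $\mathbb P(\mathcal E_n^c)^\epsilon\,\mathbb P(\sup_t\|y_t\|>R)^{1-\epsilon}$, which (15) controls. Altogether,

$$\mathbb P\Big(\sup_{t\ge n}\|y_t\|>R\Big)\le C\big(n^{1-cp}e^{-2\sqrt{J_1L}}\big)^{1-2\epsilon}.$$

Let $\epsilon\downarrow0$ and $p\uparrow\kappa$.

**Theorem 3.3 for $a\kappa>1$.** Take $p<\kappa$ with $ap>1$, so that $a\hat p>1$. Let $K_t=\|\nu_t\|/(1+\max_{i\le t}\|y_i\|)$.

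Unrolling the fast recursion shows that $K_t\le K_{t_k}+CG_k$ on $[t_k,t_{k+1}]$, apart from one constant factor due to the steps before $t_*$. Over a good block, (9) gives

$$K_{t_{k+1}}\le(1-c_0T/2)K_{t_k}+CB\le\max\{K_{t_k},C\}.$$

Hence

$$K\le C\Big(1+\sum_kG_k\mathbf 1\{I_k\text{ not good}\}\Big).$$

By (11) and (4), the conditional $p$-th moments of the summands have a deterministically bounded sum. The same holds for their conditional means, because $G_k\ge1$. So (F1) gives $\mathbb EK^p<\infty$.

The upper bound in (2) for $\nu$ now follows from

$$\mathbb P(\sup_t\|\nu_t\|>R)\le\mathbb P(K>R^\epsilon)+\mathbb P(1+\sup_t\|\theta_t\|>R^{1-\epsilon}).$$

The same summability shows that all late blocks are good. Since $y_t\to0$ and $\|E_2\|\le c_0\omega\varrho/4$, equation (8) gives $\limsup_k\|v_{t_k}\|\le\omega$. Within a late good block, $\nu_t$ moves by at most $CT\varrho\le C\omega$, with $C$ independent of $\omega$. Hence $\nu_t\to0$.

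## 6 Bounding the Iterates from Below

### 6.1 Amplifying One Reward

Consider two sample paths that differ only at time $t'$, where one uses $x^+$ and the other uses $x^-$. They have the same traces. Let $\hat\theta_i,\hat\nu_i$ be the differences between their iterates.

**Lemma 6.1.** *There is a constant $g_0$ with the following property. Suppose $g_0\le t'<t''$, and that $X_i$ is live and $h_i\|e_i\|\ge g_0$ for $t'\le i\le t''$. Then each of*

$$\|(\hat\nu_{t''},\hat\theta_{t''})\|,\qquad\max_{i\in\{t'',t''+1\}}\|\hat\theta_i\|,\qquad\max_{i\in\{t'',t''+1\}}\|\hat\nu_i\|$$

*is at least $3\prod_{t'\le i<t''}(h_i\|e_i\|/g_0)$.*

*Proof.* The constants below do not depend on $g_0$, once $g_0$ is large. Put

$$\bar e_i=\frac{e_i}{\|e_i\|},\quad g_i=h_i\rho_i\|e_i\|,\quad\hat v_i=\sqrt{\eta_i}\,\hat\nu_i,\quad\hat\delta_i=\Delta_i^\top\hat\theta_i,\quad q_i=\bar e_i^\top\hat v_i .$$

For $i>t'$, with $\iota_i=\sqrt{\eta_{i+1}/\eta_i}\in[1/2,1]$,

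$$\begin{aligned}\hat\theta_{i+1}&=\hat\theta_i+g_i\big(\sqrt{\eta_i}\,\hat\delta_i\bar e_i-(1-\lambda)\gamma\,q_i\phi_{i+1}\big),\\ \hat v_{i+1}&=\iota_i\big((I-\alpha_i\mathsf C_i)\hat v_i+g_i\hat\delta_i\bar e_i\big).\end{aligned}\tag{16}$$

Since $X_i$ is live and $\|e_i\|$ is large, $\bar e_{i+1}^\top\bar e_i\ge1/2$. Assumption 4(ii) gives $(1-\lambda)\gamma|\Delta_{i+1}^\top\phi_{i+1}|\ge c_2>0$ for $i<t''$. Hence

$$|\hat\delta_{i+1}|\ge g_i\big(c_2|q_i|-C\sqrt{\eta_i}|\hat\delta_i|\big)-C\|\hat\theta_i\|,\qquad|q_{i+1}|\ge\tfrac14g_i|\hat\delta_i|-\|\hat v_i\|.$$

Let $m_i=|\hat\delta_i|+|q_i|$ and $\hat W_i=\|\hat\theta_i\|+\|\hat v_i\|$. As $\eta_i$ is small, there are constants $c_3,C_1>0$ with

$$m_{i+1}\ge c_3g_im_i-C_1\hat W_i,\qquad\hat W_{i+1}\le\hat W_i+C_1g_im_i .$$

Put $C_2=\max\{8,4C_1/c_3\}$. If $\hat W_i\le C_2m_i$ and $g_0$ is large, then

$$m_{i+1}\ge c_3g_im_i/2,\qquad \hat W_{i+1}\le2C_1g_im_i\le C_2m_{i+1}.$$

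So the cone $\{\hat W\le C_2m\}$ is invariant.

Let $\hat r\ne0$ be the difference between the two rewards. Then $\hat\theta_{t'+1}=\sqrt{\eta_{t'}}g_{t'}\hat r\bar e_{t'}$ and $\hat v_{t'+1}=\iota_{t'}g_{t'}\hat r\bar e_{t'}$. Thus $m_{t'+1}\ge g_{t'}|\hat r|/4$ and $\hat W_{t'+1}\le2g_{t'}|\hat r|$, so the difference starts in the cone. It follows that

$$m_{t''}\ge\prod_{t'\le i<t''}(h_i\|e_i\|/C).$$

Now let $i=t''$. Clearly $\|(\hat\nu_i,\hat\theta_i)\|\ge m_i/C$. There are two cases.

- If $|q_i|\ge m_i/2$, then $\|\hat\nu_i\|\ge m_i/2$. Assumption 4(ii) implies $\phi_{i+1}\neq0$, so (16) gives $\|\hat\theta_{i+1}-\hat\theta_i\|\ge m_i/C$.
- If $|\hat\delta_i|\ge m_i/2$, then $\|\hat\theta_i\|\ge m_i/C$. Also (16) gives $2\|\hat v_{i+1}\|+\|\hat v_i\|\ge g_im_i/2$.

So all three quantities are at least $m_{t''}/C$. The product has at least one factor, so enlarging $g_0$ finishes the proof. ∎

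### 6.2 Completing the Lower Bounds

**Theorems 3.1–3.3.** Let $L=\log^+R$, and suppose that $D_0=\log(1+n)+\sqrt L$ is large. Put

$$n'=\lceil\max\{n,e^{\epsilon D_0}\}\rceil,\qquad H=\log(g_0/h_{2n'})=c\log n'+O(1).$$

The interval $[n',2n']$ contains at least $n'/(C_\epsilon D_0)$ consecutive windows, each long enough for Lemma 4.2 and one further step.

Apply that lemma at the start of a window, and pair its continuations by exchanging $x^+$ and $x^-$ at $t'$. By Lemma 6.1, the slow iterates of a pair differ by at least $3e^L\ge3R$ at some time in the window. So one member of the pair has $\|y_t\|>R$ there. The two members have probabilities within a constant factor of each other. Given the past, each window therefore contains a time with $\|y_t\|>R$ with probability at least

$$C_\epsilon^{-1}(n')^{-c\kappa}\exp\big(-2\sqrt{JL}-C\epsilon D_0\big).$$

Taking the windows in turn gives

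$$\mathbb P\Big(\sup_{t\ge n}\|y_t\|>R\Big)\ge1-\exp\Big(-\frac{(n')^{1-c\kappa}\,e^{-2\sqrt{JL}-C\epsilon D_0}}{C_\epsilon D_0}\Big).\tag{17}$$

The same argument proves (17) with $\nu_t$ in place of $y_t$.

Suppose $c\kappa>1$. We have $\log n'\le\log(1+n)+\epsilon D_0+1$. Letting $\epsilon\downarrow0$ in (17) gives the lower bound in Theorem 3.2. Taking $n=0$ gives the lower bound in (2) for both iterates.

Suppose $c\kappa<1$. For fixed $R$ and small $\epsilon$, the right side of (17) tends to $1$ as $n\to\infty$. So $\sup_t\|\theta_t\|=\infty$ almost surely.

Suppose $a\kappa<1$. Use the windows in $[n,2n]$ with $L=0$ and $H=\log(CR/\alpha_{2n})$. Exchanging the rewards changes $\nu_{t'+1}$ by $\alpha_{t'}\rho_{t'}\|e_{t'}\||\hat r|\ge3R$. The same count gives

$$\mathbb P\Big(\sup_{t\ge n}\|\nu_t\|>R\Big)\ge1-\exp(-n^{1-a\kappa-C\epsilon})$$

for large $n$. This tends to $1$ for small $\epsilon$. Theorems 3.1–3.3 are now proved. ∎

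**Theorem 3.4.** Decomposing a path into cycles shows that $j$ consecutive weights have product at most $Ce^{g_*j}$. So $\|e_t\|\le Ce^{g_*t}$. By (1), $\|(\nu_n,\theta_n)\|\le\exp(g_*n^2/2+Cn)$ on every path.

For the lower bound, use Lemma B.3 to make the trace large. Then follow live transitions to a cycle attaining $g_*$, and repeat that cycle forever. Insert one live detour of bounded length that passes through $x^\pm$ at a fixed time $t'$.

By (18) below, $\|e_i\|\ge e^{g_*i}/C$ after the initial segment, with $C$ independent of $t'$. So Lemma 6.1 applies if $t'$ is large. It shows that one of the two paths has

$$\|(\nu_n,\theta_n)\|\ge\exp(g_*n^2/2-Cn\log n).$$

The first $n$ transitions of each path have probability at least $e^{-Cn}$. ∎

## 7 Applications in Reinforcement Learning

Inverting Theorems 3.1 and 3.2 gives the price of confidence.

**Corollary 7.1.** *Let $c\kappa>1$ and $\delta\to0$. The smallest ball about the origin that contains all slow iterates with probability $1-\delta$ has radius*

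$$\exp\Big((1+o(1))\frac{\log^2(1/\delta)}{4J}\Big).$$

*If $b<1$ and $R>0$ is fixed, the smallest $n$ with $\mathbb P(\sup_{t\ge n}\|\theta_t-\theta^*\|>R)\le\delta$ is $\delta^{-1/(c\kappa-1)+o(1)}$.*

Shrinking the step sizes by a constant factor, or shifting their schedules, changes neither exponent.

**Example.** Take one state with $\phi=1$ and $\lambda=\gamma=0.9$. There are three actions, with rewards $(1,-1,0)$, $\mu=(\frac14,\frac14,\frac12)$ and $\pi=(\frac12,\frac12,0)$. Assumptions 1, 3 and 4 hold, and $\Lambda(\sigma)=\sigma\log1.62-\log2$. Thus $\kappa\approx1.437$ and $2\sqrt J\approx1.41$.

- For $(a,b)=(0.8,0.9)$, both iterates converge and $\mathbb EK<\infty$. Yet $\log\mathbb P(\sup_t|\theta_t|>R)$ is asymptotically about $-1.41\sqrt{\log R}$.
- For $(a,b)=(0.6,0.9)$, the slow iterate converges and has the same tail exponent, while the fast iterate is unbounded.
- For $(a,b)=(0.55,0.7)$, both iterates are unbounded.

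**Remark 7.2.** All three schedules satisfy the step-size conditions in Assumption B.2 of Mahadevan et al. (2026). Their Theorem 7.2 on TDC(λ) therefore needs a further restriction on the step sizes. The reason is that their averaging condition, Assumption B.7, asks for more than the law of large numbers used to verify it. Under our assumptions, $a\kappa>1$ is sufficient and $a\kappa\ge1$ is necessary for both iterates to converge. Our proofs do not rely on their theorems.

## 8 Related Work

Controlling the fast iterate by the running max of the slow one is the idea of Mahadevan et al. (2026), who build on Liu et al. (2025). Theorem 3.3 quantifies their lemma for TDC(λ).

The closest precedent for our mechanism is the example of Borkar et al. (2025). It is a single-timescale linear recursion, driven by an M/M/1 queue, that converges while its second moment diverges. We obtain exact tail and moment exponents for a standard algorithm on every instance satisfying Assumptions 1–4.

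Chen et al. (2025) and Agrawal et al. (2026) show that bounded multiplicative noise can already make SA tails heavier than Weibull. For step exponents above $1/2$ and bounded noise, the bounds of Agrawal et al. are still lighter than every power law. The tail (2) is heavier than every power law. Concentration bounds for two-timescale schemes appear in Dalal et al. (2018), Singh et al. (2026) and Panda and Bhatnagar (2026). To our knowledge, none covers unprojected TDC(λ) with unbounded traces. The threshold $a\kappa=1$ parallels the $p$-summability condition of Nguyen et al. (2026) for martingale noise.

The exponent $\kappa$ is that of Kesten (1973), in the Markov-modulated form studied by Roitershtein (2007). For i.i.d. random walks, the tail of the excursion area and the linearly decreasing tilt that attains it are due to Duffy and Meyn (2014) and Perfilev and Wachtel (2018). Appendix B adapts that tilt to Markov-modulated increments, zero weights and areas above a high level. Lyapunov functions weighted by the step-size ratio are standard in two-timescale analysis; see, for example, Doan (2021).

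## 9 Conclusion

With unbounded traces, the almost sure stability of TDC(λ) has two parts of very different sizes. The constant linking the timescales is integrable, while the running max itself has no moments. One convex function $\Lambda$ governs both: its zero gives the exponent in time, and its integral gives the exponent in size.

We have not treated the boundary cases $c\kappa=1$ and $a\kappa=1$, the analogue of Theorem 3.2 for $b=1$, or the exact tail of $K$.

## Appendix A: Mathematical Background

**(F1)** Let $Y_k\ge0$ be adapted to $(\mathcal G_k)$, and suppose $\sum_k\mathbb E[Y_k|\mathcal G_{k-1}]\le s$ almost surely for a constant $s$. Then

$$\mathbb E\prod_k(1+Y_k)\le e^s,\qquad\mathbb E\Big(\sum_kY_k\Big)^p\le C_p\Big(s^p+\sum_k\mathbb EY_k^p\Big)\quad(p\ge1).$$

The first bound holds because $\prod_k(1+Y_k)/(1+\mathbb E[Y_k|\mathcal G_{k-1}])$ is a martingale. The second is the Burkholder–Rosenthal inequality for nonnegative sums (Burkholder, 1973).

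**(F2)** For $p>1$, a sum of $N$ martingale differences with uniformly bounded $p$-th moments has $p$-th absolute moment at most $CN^{\max\{1,p/2\}}$. This follows from Burkholder's square function inequality.

**(F3)** For a finite irreducible Markov chain, a function $f$ and $\zeta>0$, the average of $f$ over $j$ steps differs from its stationary mean by more than $\zeta$ with probability at most $Ce^{-j/C}$, from any initial state. This follows from the Poisson equation and Azuma's inequality.

## Appendix B: Proofs for Section 4

We use the convention $0^\sigma=0$ for every real $\sigma$.

**Lemma B.1.** *Let $\sigma_0,\dots,\sigma_{m-1}\in[-1,\kappa+1]$ have total variation at most $\kappa+1$. Then, from every state,*

$$C^{-1}\le e^{-\sum_j\Lambda(\sigma_j)}\,\mathbb E\prod_{j<m}w_j^{\sigma_j}\le C .$$

*Proof.* The expectation is an entry of $P_{\sigma_0}\cdots P_{\sigma_{m-1}}\mathbf 1$. The normalized Perron vector $f_\sigma$ of $P_\sigma$ is positive and smooth in $\sigma$. So $\mathbf 1$ is entrywise within a constant factor of $f_{\sigma_{m-1}}$, and $f_{\sigma_{j+1}}$ is within a factor $e^{C|\sigma_{j+1}-\sigma_j|}$ of $f_{\sigma_j}$. Apply the matrices from right to left. ∎

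### B.1 Proof of Lemma 4.1

Write $\Lambda_\chi(\sigma)=\Lambda(\sigma)+\chi\sigma$. On $\{j<\tau\}$ we have $1\le Z_j=\prod_{i<j}e^\chi w_i$. Lemma B.1 gives $\mathbb E[Z_j^p;j<\tau]\le Ce^{j\Lambda_\chi(p)}$. This proves the bound on $\tau$, and Minkowski's inequality gives the bound on $M$.

Put $H=\log^+(1/h)$ and $D=H+\sqrt L$. Choose $C_1$ such that $\mathbb P(\tau>C_1D)\le Ce^{-pH-2\sqrt{J_1L}}$. Fix an integer $\ell$. We have $\log(1+hZ_t)\le(\log Z_t-H)^++C$, and the increments of $\log Z_t$ are bounded above. So on $\{\tau\le C_1D\}$,

$$\mathcal A(h)\le\ell\sum_{i\ge1:\ \ell i<\tau}(\log Z_{\ell i}-H)^++C_\ell D .$$

Let $L'=(L-C_\ell D)^+$. If $L'=0$, we use $\mathbb P(\mathcal A(h)>1)\le\mathbb P(hM>1)\le Ce^{-pH}$.

Otherwise, on $\{\mathcal A(h)>L,\ \tau\le C_1D\}$ there is a nonempty set $\mathcal I\subset\{1,\dots,\lfloor C_1D/\ell\rfloor\}$ with

$$\ell\max\mathcal I<\tau,\qquad \ell\sum_{i\in\mathcal I}(\log Z_{\ell i}-H)>L' .$$

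Fix $\mathcal I$, and let $m=|\mathcal I|$. For $j<\ell\max\mathcal I$, define $\sigma_j=(p/m)\,\#\{i\in\mathcal I:\ell i>j\}$. The displayed event implies

$$\prod_j(e^\chi w_j)^{\sigma_j}\ge\exp\Big(pH+\frac{pL'}{\ell m}\Big).$$

The sequence $\sigma_j$ is nonincreasing and takes each of the values $p/m,2p/m,\dots,p$ at least $\ell$ times. Since $\Lambda_\chi\le0$ on $[0,p]$, a Riemann sum estimate gives $\sum_j\Lambda_\chi(\sigma_j)\le-\ell mJ_1/p+C\ell$. By Markov's inequality and Lemma B.1, the event has probability at most

$$C_\ell\exp\Big(-pH-\frac{pL'}{\ell m}-\frac{\ell mJ_1}{p}\Big)\le C_\ell\exp\big(-pH-2\sqrt{J_1L'}\big).$$

There are at most $2^{C_1D/\ell}$ sets $\mathcal I$, and $\sqrt{L'}\ge\sqrt L-\sqrt{C_\ell D}$. In both cases, therefore,

$$\mathbb P(\mathcal A(h)>L)\le C_\ell\exp\big(-pH-2\sqrt{J_1L}+C_1D/\ell+C_\ell\sqrt D\big).$$

Take $\ell$ large in terms of $\epsilon$. ∎

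### B.2 Proof of Lemma 4.2

Along a live path, write $Y_i=\sum_{j<i}\log w_j$, with time counted from the start of the path. Then

$$e_i=e^{Y_i}\Big(e_0+\sum_{j=1}^ie^{-Y_j}\phi_j\Big).\tag{18}$$

**Lemma B.2.** *Let $\kappa\ge\sigma_0\ge\dots\ge\sigma_{m-1}\ge0$, $\bar Y_i=\sum_{j<i}\Lambda'(\sigma_j)$ and $\epsilon\in(0,1)$. There is $C_\epsilon$, independent of $m$ and $(\sigma_j)$, with the following property. From any state, with probability at least*

$$C^{-1}\exp\Big(-\sum_j\big(\sigma_j\Lambda'(\sigma_j)-\Lambda(\sigma_j)\big)-\kappa(\epsilon m+C_\epsilon)\Big),$$

*the first $m$ transitions are live and $|Y_i-\bar Y_i|\le\epsilon i+C_\epsilon$ for all $i\le m$.*

*Proof.* Let $\mathbb Q$ have density proportional to $\prod_jw_j^{\sigma_j}$. For $|u|\le1$, apply Lemma B.1 to the exponents $\sigma_j+u\mathbf 1\{j<i\}$. With Taylor's theorem, this gives $\mathbb E_{\mathbb Q}e^{u(Y_i-\bar Y_i)}\le Ce^{Cu^2i}$. Apply Chernoff's bound with $u=\pm\epsilon/(2C)$ and sum over $i$. For large $C_\epsilon$, the stated event has $\mathbb Q$-probability at least $1/2$.

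With $\sigma_m=0$, summation by parts gives $\sum_j\sigma_j\log w_j=\sum_{i=1}^m(\sigma_{i-1}-\sigma_i)Y_i$. On the event, this is at most $\sum_j\sigma_j\Lambda'(\sigma_j)+\kappa(\epsilon m+C_\epsilon)$. Change the measure back, using Lemma B.1 for the normalizing constant. ∎

**Lemma B.3.** *For every $B_0$ there is $\ell_0$ such that, from any state and any value of the trace, some path of length at most $\ell_0$ ends with $\|e\|\ge B_0$.*

*Proof.* Let $s_*$ lie on a cycle with weight product $w_*>1$. One turn of the cycle maps $e$ to $e_*+w_*(e-e_*)$ for a fixed vector $e_*$. For each state $s$, fix a live path from $s$ to $s_*$. It acts on the trace by an invertible affine map. Let $\psi(s)$ be the preimage of $e_*$ under this map.

Suppose that $\psi(s')=w(x)\psi(s)+\phi(s')$ for every transition $x$ from $s$ to $s'$. Then

$$e_t-\psi(S_t)=\Big(\prod_{i<t}w_i\Big)(e_0-\psi(S_0)).$$

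The product has mean $(\lambda\gamma)^t$, so it tends to zero almost surely. This contradicts Assumption 3.

So some transition $x$ violates the identity. Walk to the initial state of $x$. Either there, or after taking $x$, the trace is at least a fixed positive distance from the value of $\psi$ at the current state. From that point, follow the fixed path to $s_*$ and turn the cycle sufficiently many times. ∎

*Proof of Lemma 4.2.* We may assume $\epsilon<\min\{1,\Lambda'(\kappa)/2\}$. Let $m=\lceil\kappa\sqrt{L/J}\rceil+2$. Let $\ell$ be the least integer with

$$(\Lambda'(\kappa)-\epsilon)\ell\ge H+2\epsilon m+C'_\epsilon,$$

where $C'_\epsilon$ is large. Concatenate four phases.

1. Reach $\|e\|\ge B_0$ by Lemma B.3.
2. Follow the event of Lemma B.2 for $\ell$ steps, with $\sigma_j=\kappa$.
3. Follow a fixed live path to the initial state of $x^\pm$. Take $x^+$ or $x^-$, and call this time $t'$.
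4. Follow the event of Lemma B.2 for $m$ steps, with $\sigma_j=\kappa(1-j/m)$. Put $t''=t'+m$.

Property 2 is immediate, and the total length is at most $C_\epsilon(1+D)$.

In phase 4, convexity gives $\bar Y_j\ge-(m/\kappa)\Lambda(\sigma_j)\ge0$. Hence

$$\sum_{j\le m-2}\bar Y_j\ge m^2J/\kappa^2-C_3m\ge L-C_3m$$

for a constant $C_3>0$.

Measure $Y$ from the start of phase 2. During that phase, $Y_i\ge i\Lambda'(\kappa)/2-C_\epsilon$. If $C'_\epsilon$ is large, then $Y\ge H+\epsilon m+C_3$ throughout phase 3, and $Y\ge H+\epsilon m+C_3+\bar Y_j$ after $j<m$ steps of phase 4. So the sum of $e^{-Y}$ up to time $t''$ is bounded by a constant depending only on $\epsilon$. By (18), we can choose $B_0$, depending only on $\epsilon$, so that $\|e\|\ge e^Y$ throughout. Property 3 follows.

Phases 1 and 3 have probability at least $1/C_\epsilon$. By Lemma B.2, the negative log-probability of phase 2 is at most

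$$\ell\kappa(\Lambda'(\kappa)+\epsilon)+C_\epsilon\le\kappa H+C\epsilon D+C_\epsilon .$$

Since $\int_0^\kappa(\sigma\Lambda'(\sigma)-\Lambda(\sigma))\,d\sigma=2J$, that of phase 4 is at most

$$2mJ/\kappa+\kappa\epsilon m+C_\epsilon\le2\sqrt{JL}+C\epsilon D+C_\epsilon .$$

Here $C$ does not depend on $\epsilon$. Rescaling $\epsilon$ gives property 1. ∎
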